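\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newtheorem{Th}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]

\begin{document}

\title{On a Short Proof of the Limit Theorem for the Symmetrized Pearson's Type Test in Autoregression with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A stationary AR($p$) sequence with unknown mean and coefficients is observed with outliers of intensity $\gamma n^{-1/2}$ and arbitrary distribution $\Pi$. By a theorem of Boldin, under local mixture alternatives the symmetrized Pearson statistic of the residuals is asymptotically noncentral chi-square, uniformly in the local parameters. We give a short self-contained proof for every $p$. We count the residuals in symmetric intervals from the start, so no linear term in the estimation error has to be computed. We handle the dependence of the estimator on the data by averaging over a small ball around it, so no discrete approximation is needed. The rest consists of first and second moment bounds and the central limit theorem for independent summands.

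\section{Introduction and statement of the problem}

This note concerns the stationary autoregression with unknown mean
\begin{equation}\label{model}
v_t=\mu+u_t,\qquad u_t=\beta_1u_{t-1}+\dots+\beta_pu_{t-p}+\e_t,\qquad t\in\mathbb Z.
\end{equation}
The innovations $\e_t$ are independent and identically distributed (i.i.d.) with distribution function (d.f.) $G$, zero mean and finite variance. The vector $\bm\beta=(\beta_1,\dots,\beta_p)^T$ is unknown, and the characteristic roots lie inside the unit circle. Thus $u_t=\sum_{k\ge0}c_k\e_{t-k}$, where the $c_k$ depend only on $\bm\beta$ and $\sum|c_k|<\infty$.

The data follow a local version of the contamination scheme of Martin and Yohai \cite{MY}:
\begin{equation}\label{data}
y_t=v_t+z_t\xi_t,\qquad t=1-p,\dots,n.
\end{equation}
Here the $z_t$ are i.i.d.\ Bernoulli variables with mean $\gamma_n=\min(1,\gamma n^{-1/2})$, $\gamma\ge0$, and the outliers $\xi_t$ are i.i.d.\ with a fixed arbitrary distribution $\Pi$. The sequences $\{\e_t\}$, $\{z_t\}$, $\{\xi_t\}$ are mutually independent.

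The hypothesis is $H_0\colon G=G_0$, where $G_0$ is known and symmetric about zero. For a d.f.\ $H$ and $\rho\ge0$ the local alternative is
\begin{equation}\label{alt}
H_{1n}(\rho)\colon\quad G=A_n:=(1-\rho_n)G_0+\rho_nH,\qquad \rho_n=\min(1,\rho n^{-1/2}).
\end{equation}
Boldin \cite[Theorem 2.2]{B20} found the limit law under \eqref{alt} of a symmetrized Pearson statistic for $H_0$. Our aim is a simple proof of that theorem.

In \cite{B20} the theorem is deduced from a stochastic expansion of the residual empirical d.f.\ (r.e.d.f.), and for the arguments the reader is sent to work on the zero-mean model; see \cite{BP,B19}. Symmetrized tests are studied further in \cite{B23}. The most detailed proof of the expansion known to us is in \cite{B21}, where it is written for $p=1$. It bounds a centered process on a grid that grows with $n$, using modified regressors for each grid point. A second lemma, whose proof is referred to \cite{BP}, controls the discretization error. A third expands the conditional mean uniformly in the parameters, using the law of large numbers for $\{u_t\}$. The shift due to outliers is quoted from \cite{BP,B19}. Symmetrization comes last and cancels the linear term of the expansion.

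Two observations remove most of this work. First, a small translation leaves the $G_0$-probability of a symmetric interval unchanged to first order. Used in each summand, this replaces the expansion of the conditional mean by a bound in absolute value, and no limit theorem for $\{u_t\}$ is needed. Second, the residual count is bracketed by counts computed at \emph{every} parameter value near the estimate. One can therefore integrate the bracketing inequality over these values and apply Fubini's theorem. No grid and no maximal inequality appear.

Several ingredients are borrowed. The residuals at the true parameters and the martingale centering are used in \cite{B21}. Brackets of the form \eqref{brackets} below are standard, usually together with a finite cover of the parameter set; see \cite{K,KO}. That symmetry cancels the estimation error for absolute residuals is well known; see, e.g., \cite{JN}, where it is deduced from one-sided expansions. Averaging around a data-dependent parameter is familiar from PAC-Bayesian margin bounds \cite{LS}.

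Section 2 contains the definitions and complete proofs. The main statement is Theorem 2.2.

\section{Main results}

\subsection{Stochastic expansion of the symmetrized r.e.d.f.}

The assumptions are those of \cite{B20}.

\smallskip
\textbf{Condition (i).} The distributions $G_0$ and $H$ have mean zero and finite variance.

\textbf{Condition (ii).} The second derivatives $G_0''$ and $H''$ exist and are bounded.
\smallskip

Fix finite $\Gamma,R\ge0$ and let $n\ge\max(\Gamma^2,R^2)$. All probabilities are computed under $H_{1n}(\rho)$. \emph{The symbols $O$, $o$, $O_P$, $o_P$ refer to $n\to\infty$ and are uniform in $\gamma\le\Gamma$, $\rho\le R$.} We write $|\cdot|$ for the Euclidean norm and $I(\cdot)$ for an indicator. Sums over $t$ run from $1$ to $n$.

Take any estimators such that
\begin{equation}\label{est}
n^{1/2}(\hat\mu_n-\mu)=O_P(1),\qquad n^{1/2}(\hat{\bm\beta}_n-\bm\beta)=O_P(1).
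\end{equation}
The residuals, and their values at the true parameters, are
\[
\hat\e_t=y_t-\hat\mu_n-\sum_{j=1}^p\hat\beta_{jn}(y_{t-j}-\hat\mu_n),\qquad
e_t=\e_t-\sum_{j=0}^p\beta_jz_{t-j}\xi_{t-j},
\]
where $\beta_0=-1$. Subtraction gives
\begin{equation}\label{res}
\hat\e_t=e_t-n^{-1/2}\hat\tau^TX_t,\qquad X_t=(1,y_{t-1}-\mu,\dots,y_{t-p}-\mu)^T,
\end{equation}
with
\[
\hat\tau=n^{1/2}\Bigl(\bigl(1-\textstyle\sum_{j=1}^p\hat\beta_{jn}\bigr)(\hat\mu_n-\mu),\ (\hat{\bm\beta}_n-\bm\beta)^T\Bigr)^T=O_P(1).
\]
Put $U_t=(1,u_{t-1},\dots,u_{t-p})^T$ and $J_t=\max(z_t,\dots,z_{t-p})$. Then
\begin{equation}\label{J}
\E J_t\le(p+1)\Gamma n^{-1/2};\qquad e_t=\e_t\ \text{ and }\ X_t=U_t\quad\text{if }J_t=0.
\end{equation}
Let $L$ be a constant that bounds $\E|U_t|^2$ for all $n,\rho$, and also bounds the absolute values of the first two derivatives of $G_0$ and $H$, hence of $A_n$. It exists by Conditions (i)--(ii), since a twice differentiable d.f.\ $F$ satisfies $1\ge F(x+1)-F(x)\ge F'(x)-\frac12\sup|F''|$.

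For $0\le x\le\infty$ let
\[
\hat N_n(x)=\sum_tI(-x<\hat\e_t\le x),\qquad N_n(x)=\sum_tI(-x<\e_t\le x).
\]
The symmetrized r.e.d.f.\ of \cite{B20} equals $\frac12+\hat N_n(x)/(2n)$. Define the shifts
\[
\Delta(x,\Pi)=\sum_{j=0}^p[\E G_0(x+\beta_j\xi_1)-G_0(x)],\qquad
\Delta_S(x,\Pi)=\frac{\Delta(x,\Pi)-\Delta(-x,\Pi)}2,
\]
so that $\Delta_S(0,\Pi)=\Delta_S(\infty,\Pi)=0$.

\begin{Th}\label{T1}
Assume Conditions {\rm(i)--(ii)} and \eqref{est}, and let $G_0$ be symmetric. Then for each $0\le x\le\infty$
\[
n^{-1/2}[\hat N_n(x)-N_n(x)]=2\gamma\Delta_S(x,\Pi)+o_P(1).
\]
\end{Th}

\begin{proof}
The cases $x=0$ and $x=\infty$ are trivial, so let $0<x<\infty$.

\emph{Step 1: the shift.} For real $y$ put $d_t=I(e_t\le y)-I(\e_t\le y)$. We have $|d_t|\le J_t$, and $d_s,d_t$ are independent for $|s-t|>p$. So the variance of $n^{-1/2}\sum_td_t$ is at most $(2p+1)\E J_1=o(1)$. If $z_{t-j}$ is the only nonzero variable among $z_t,\dots,z_{t-p}$, then $e_t=\e_t-\beta_j\xi_{t-j}$. Two or more are nonzero with probability $O(n^{-1})$. As $|A_n-G_0|\le\rho_n$,
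\begin{align*}
\E d_t&=\gamma_n(1-\gamma_n)^p\sum_{j=0}^p[\E A_n(y+\beta_j\xi_1)-A_n(y)]+O(n^{-1})\\
&=\gamma n^{-1/2}\Delta(y,\Pi)+O(n^{-1}).
\end{align*}
By Chebyshev's inequality,
\begin{equation}\label{shift}
n^{-1/2}\sum_t[I(e_t\le y)-I(\e_t\le y)]=\gamma\Delta(y,\Pi)+o_P(1).
\end{equation}
Take $y=\pm x$ and subtract. Since $\Prob(e_t=-x)=0$, it remains to show that
\[
T_n:=n^{-1/2}\sum_t[I(-x<\hat\e_t\le x)-I(|e_t|\le x)]=o_P(1).
\]

\emph{Step 2: a nonrandom parameter.} Fix $0<h<1<K$. For $\tau\in\mathbb R^{p+1}$ with $|\tau|\le K$ put
\begin{equation}\label{brackets}
D_t^\pm(\tau)=I\bigl(|e_t-n^{-1/2}\tau^TX_t|\le x\pm hn^{-1/2}|X_t|\bigr)-I(|e_t|\le x).
\end{equation}
Let $\E_t$ denote integration over $\e_t$, that is, conditional expectation given $\{\e_s,\,s<t\}$ and all the $z_s,\xi_s$. Under this conditioning $X_t$ is fixed and $e_t$ has a density bounded by $L$. The variable $D_t^\pm(\tau)$ takes the values $0,\pm1$, and it vanishes unless $\bigl||e_t|-x\bigr|\le2Kn^{-1/2}|X_t|$. Hence
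\begin{equation}\label{eta}
\E_t|D_t^\pm(\tau)|\le\eta_t:=\min\bigl\{1,\ 8KLn^{-1/2}(|U_t|+|\xi_{t-1}|+\dots+|\xi_{t-p}|)\bigr\}.
\end{equation}
The variable $\eta_t$ is independent of $J_t$, and by dominated convergence
\[
\E\eta_t=\E\eta_1\le O(n^{-1/2})+p\,\E\min\{1,8KLn^{-1/2}|\xi_1|\}=o(1).
\]
The terms of $M^\pm(\tau):=n^{-1/2}\sum_t[D_t^\pm(\tau)-\E_tD_t^\pm(\tau)]$ are martingale differences, hence orthogonal. So \eqref{eta} gives
\begin{equation}\label{mart}
\E\,M^\pm(\tau)^2\le\E\eta_1.
\end{equation}

For the conditional mean $\E_tD_t^\pm(\tau)$ we use \eqref{eta} when $J_t=1$, and symmetry when $J_t=0$. Let
\[
Q(a)=\Prob(|\e_1-a|\le x)=A_n(a+x)-A_n(a-x).
\]
Since $G_0'$ is even, $|Q'(0)|=\rho_n|H'(x)-H'(-x)|\le L\rho_n$. Also $|Q''|\le2L$, so $|Q(a)-Q(0)|\le L(\rho_n|a|+a^2)$. Replacing the event $|\e_1-a|\le x$ by $|\e_1-a|\le x+r$ changes its probability by at most $2L|r|$. Take $a=n^{-1/2}\tau^TU_t$ and $r=\pm hn^{-1/2}|U_t|$. As $|U_t|\ge1$, we get
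\begin{equation}\label{clean}
|\E_tD_t^\pm(\tau)|\le\zeta_t:=L\bigl[2hn^{-1/2}+(RK+K^2)n^{-1}\bigr]|U_t|^2\qquad\text{if }J_t=0.
\end{equation}
Therefore
\begin{equation}\label{sum}
\Bigl|n^{-1/2}\sum_tD_t^\pm(\tau)\Bigr|\le|M^\pm(\tau)|+Y_n,\qquad Y_n:=n^{-1/2}\sum_t(J_t\eta_t+\zeta_t).
\end{equation}
The variable $Y_n$ does not depend on $\tau$, and by \eqref{J}
\[
\E Y_n\le(p+1)\Gamma\,\E\eta_1+2L^2h+O(n^{-1/2})=2L^2h+o(1).
\]

\emph{Step 3: averaging.} Suppose that $|\hat\tau|\le K-1$, and take any $\tau$ with $|\tau-\hat\tau|<h$. Then $|\tau|\le K$, and by \eqref{res} the numbers $\hat\e_t$ and $e_t-n^{-1/2}\tau^TX_t$ differ by strictly less than $hn^{-1/2}|X_t|$. Thus
\[
n^{-1/2}\sum_tD_t^-(\tau)\le T_n\le n^{-1/2}\sum_tD_t^+(\tau),
\]
and \eqref{sum} gives $|T_n|\le Y_n+|M^+(\tau)|+|M^-(\tau)|$. Average this over the ball $|\tau-\hat\tau|<h$ and enlarge the domain of integration. If $\omega$ is the volume of the unit ball in $\mathbb R^{p+1}$, the result is
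\begin{equation}\label{avg}
|T_n|\le Y_n+\frac1{\omega h^{p+1}}\int_{|\tau|\le K}\bigl(|M^+(\tau)|+|M^-(\tau)|\bigr)\,d\tau.
\end{equation}
The right side no longer involves the estimator. By Fubini's theorem and \eqref{mart},
\[
\E\bigl[|T_n|\,I(|\hat\tau|\le K-1)\bigr]\le\E Y_n+2(K/h)^{p+1}(\E\eta_1)^{1/2}\le2L^2h+o(1).
\]
The left side does not depend on $h$, so it is $o(1)$ for every $K$. Since $\hat\tau=O_P(1)$, Markov's inequality gives $T_n=o_P(1)$.
\end{proof}

\subsection{Pearson's chi-square type test for $H_0$}

Let $m>1$ and $0=x_0<x_1<\dots<x_m=\infty$. Partition the line into the cells
\[
B_j=(-x_j,-x_{j-1}]\cup(x_{j-1},x_j],\qquad j=1,\dots,m.
\]
Denote by $p_j^0$ and $p_j^H$ the probabilities of $B_j$ under $G_0$ and $H$, and assume that all $p_j^0>0$. For symmetric $H$, the case stated in \cite{B20}, $p_j^H=2[H(x_j)-H(x_{j-1})]$. As remarked there, symmetry of $H$ is inessential, and we do not use it.

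The cell $B_j$ contains $\hat\nu_j=\hat N_n(x_j)-\hat N_n(x_{j-1})$ residuals and $\nu_j=N_n(x_j)-N_n(x_{j-1})$ innovations. The symmetrized Pearson statistic is
\[
\hat\chi_n^2=\sum_{j=1}^m\frac{(\hat\nu_j-np_j^0)^2}{np_j^0}.
\]
Put $\delta_j(\Pi)=2[\Delta_S(x_j,\Pi)-\Delta_S(x_{j-1},\Pi)]$. Let $\hat{\bm\nu}$, $\bm\nu$, $\bm p^0$, $\bm p^H$, $\bm\delta(\Pi)$ be the corresponding column vectors, and let $\bm P_0=\mathrm{diag}\{p_1^0,\dots,p_m^0\}$. Since $\E\bm\nu=n\bm p^0+\rho n^{1/2}(\bm p^H-\bm p^0)$, Theorem \ref{T1} yields
\begin{equation}\label{vec}
\bm Z_n:=(n\bm P_0)^{-1/2}(\hat{\bm\nu}-n\bm p^0)=(n\bm P_0)^{-1/2}(\bm\nu-\E\bm\nu)+\bm b(\rho,\gamma)+o_P(1),
\end{equation}
where $\bm b(\rho,\gamma)=\bm P_0^{-1/2}[\rho(\bm p^H-\bm p^0)+\gamma\bm\delta(\Pi)]$. Write $F_k(x,\lambda^2)$ for the chi-square d.f.\ with $k$ degrees of freedom and noncentrality $\lambda^2$.

\begin{Th}[Boldin \cite{B20}]\label{T2}
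Let $H_{1n}(\rho)$ hold with symmetric $G_0$, and let $\Gamma,R\ge0$ be finite. Under Conditions {\rm(i)--(ii)} and \eqref{est},
\[
\sup_{x\in\mathbb R,\ \gamma\le\Gamma,\ \rho\le R}\bigl|\Prob(\hat\chi_n^2\le x)-F_{m-1}(x,\hat\lambda^2(\rho,\gamma,\Pi))\bigr|\to0,\qquad n\to\infty,
\]
where
\[
\hat\lambda^2(\rho,\gamma,\Pi)=\bigl|\bm P_0^{-1/2}[\rho(\bm p^H-\bm p^0)+\gamma\bm\delta(\Pi)]\bigr|^2.
\]
\end{Th}

\begin{proof}
By compactness it suffices to show that the supremum over $x$ tends to zero along every sequence of triples $(n,\rho,\gamma)$ with $n\to\infty$ and $(\rho,\gamma)\to(\rho_*,\gamma_*)$ in $[0,R]\times[0,\Gamma]$. Put $\bm b_*=\bm b(\rho_*,\gamma_*)$.

The vector $\bm\nu$ is a sum of $n$ i.i.d.\ vectors of norm one, whose covariance matrix tends to $\bm P_0-\bm p^0(\bm p^0)^T$. By Lindeberg's theorem and \eqref{vec},
\[
\bm Z_n\xrightarrow{d}\bm N(\bm b_*,\ \bm I-\bm q\bm q^T),\qquad \bm q=\bigl((p_1^0)^{1/2},\dots,(p_m^0)^{1/2}\bigr)^T.
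\]
As $|\bm q|=1$, this covariance matrix is the orthogonal projection onto the hyperplane $\bm q^\perp$. The mean $\bm b_*$ lies in that hyperplane, because the coordinates of $\bm p^H-\bm p^0$ sum to zero and so do those of $\bm\delta(\Pi)$. Hence the d.f.\ of $\hat\chi_n^2=|\bm Z_n|^2$ converges weakly to $F_{m-1}(\cdot,|\bm b_*|^2)$. So does $F_{m-1}(\cdot,|\bm b(\rho,\gamma)|^2)$. The limit is continuous, so both convergences are uniform in $x$ by P\'olya's theorem.
\end{proof}

The conclusions of \cite{B20} on power follow as they do there. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $F_{m-1}(\cdot,0)$. The test with critical region $\hat\chi_n^2>c_\alpha$ has limiting power
\[
W(\rho,\gamma,\Pi)=1-F_{m-1}(c_\alpha,\hat\lambda^2(\rho,\gamma,\Pi)),\qquad W(0,0,\Pi)=\alpha.
\]
The laws $N(\lambda_1,1)$ and $N(\lambda_2,1)$ differ on any event by at most $|\lambda_1-\lambda_2|/\sqrt{2\pi}$, and the same bound then holds for $|F_k(x,\lambda_1^2)-F_k(x,\lambda_2^2)|$. Each $\delta_j(\Pi)$ is a sum of $p+1$ differences of probabilities, so $|\delta_j(\Pi)|\le p+1$. Thus
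\[
\sup_{\Pi,\ \rho\ge0}|W(\rho,\gamma,\Pi)-W(\rho,0,\Pi)|\le\gamma(p+1)\Bigl(\frac1{2\pi}\sum_{j=1}^m\frac1{p_j^0}\Bigr)^{1/2}.
\]
The right side tends to zero with $\gamma$, which is the qualitative robustness of the test.

\begin{Rem}
The one-sided expansion \cite[Theorem 2.1]{B20} was not needed above, but the same argument proves it, with no symmetry assumption. Fix $x\in\mathbb R$, write $g_0=G_0'$, and for $\theta=(\theta_0,\dots,\theta_p)^T$ put
\[
T_n(\theta)=n^{-1/2}\sum_t[I(e_t\le x+n^{-1/2}\theta^TX_t)-I(e_t\le x)].
\]
In view of \eqref{shift}, that theorem says that $\sup_{|\theta|\le K-1}|T_n(\theta)-g_0(x)\theta_0|=o_P(1)$ for every $K>1$. Replace \eqref{brackets} by
\[
D_t^\pm(\tau)=I\bigl(e_t\le x+n^{-1/2}(\tau^TX_t\pm h|X_t|)\bigr)-I(e_t\le x).
\]
The bounds \eqref{eta} and \eqref{mart} still hold. Let $|\theta|\le K-1$ and $|\tau-\theta|<h$. Then the $D_t^\pm(\tau)$ bracket the summands of $T_n(\theta)$. The inequality $|A_n(x+a)-A_n(x)-g_0(x)a|\le L(\rho_n|a|+a^2/2)$ gives, in place of \eqref{clean},
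\[
|\E_tD_t^\pm(\tau)-g_0(x)n^{-1/2}\theta^TU_t|\le2\zeta_t\qquad\text{if }J_t=0.
\]
Put $\bar U=n^{-1}\sum_t(1-J_t)U_t$. Averaging around $\theta$ bounds $|T_n(\theta)-g_0(x)\theta^T\bar U|$ by twice the right side of \eqref{avg}. This bound does not involve $\theta$, so the supremum over $\theta$ is $o_P(1)$ as in Step 3. Finally, $\bar U=(1,0,\dots,0)^T+o_P(1)$, because $\E J_t|U_t|=O(n^{-1/2})$ and $\E(\sum_tu_t)^2\le n(\sum_k|c_k|)^2\,\E\e_1^2$.
\end{Rem}

\end{document}
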